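\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\qed}{\hfill$\square$\medskip}
\newtheorem{theo}{Theorem}
\newtheorem{lm}[theo]{Lemma}
\newtheorem{co}[theo]{Corollary}
\newtheorem{defn}[theo]{Definition}

\begin{document}

\title{The cost of deterministic exploration in keyword auctions\\ with changing bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singh, Roychowdhury, Bradonji\'c and Rezaei explore the advertisers in a keyword auction by a deterministic rotation, and bound the resulting losses while bids stay fixed. We ask how well deterministic exploration can do when values and bids may change at every impression. We consider truthful online mechanisms that show every ad in an $\epsilon$ fraction of the $T$ impressions of a phase. Values lie in $[1,H]$, $\epsilon T\ge\log_2H$, click-through rates are separable, and clicks are not used until the phase ends. Our constants depend on the number of bidders and on the position effects.

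With two or more slots, the least worst-case relative loss in efficiency of a deterministic mechanism is $\Theta(\min\{\epsilon H,\sqrt\epsilon\})$. With up to $k$ equally likely random seeds it is $\Theta(\epsilon+\min\{\epsilon H,\sqrt{\epsilon/k}\})$. Revenue behaves differently. If there are at least four slots, and the fourth is noticed at least a third as often as the third, then another deterministic mechanism loses only an $O(\epsilon)$ fraction of the revenue, and randomization cannot improve this order. With a single slot, both deterministic losses are $\Theta(\min\{\epsilon H,1\})$.
\end{abstract}

\section{Introduction}

\subsection{Preliminary background}

A keyword auction sells $K$ ad slots to $N$ advertisers. The generalized second price auction ({\bf GSP}) orders the advertisers by bid times quality score, where the score estimates the relevance of the ad. At its minimum symmetric Nash equilibrium, GSP has the same allocation and payments as the truthful laddered auction \cite{AGM06,EOS07,Var07}.

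The relevance of an ad can be estimated only if the ad is shown. Singh, Roychowdhury, Bradonji\'c and Rezaei \cite{SRBR07} therefore proposed {\bf Exp-GSP}, which rotates a group of bidders through the top slots, together with a truthful variant. They bounded the relative loss in revenue, which they named the {\it cost of uncertainty}, and the relative loss in efficiency. They present determinism as the first feature that separates their design from the randomized one of Wortman et al.\ \cite{WVLL07}. They close by asking for lower bounds and for optimal exploration mechanisms.

\subsection{The need to allow changing bids}

The analysis in \cite{SRBR07} treats a whole rotation as one game in which each advertiser bids once. Yet advertisers can revise their bids at any time, and some impressions are worth much more than others. If the valuable impressions happen to be the ones that a fixed schedule sets aside for exploration, a small amount of exploration is very expensive.

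A randomized mechanism avoids this by exploring at random times. A deterministic mechanism must instead use the bids to recognize cheap impressions, and it must keep track of whether it has explored enough. It then appears to invite manipulation, since today's bid affects tomorrow's exploration. We determine how much this conflict costs.

\subsection{Results in this paper and related work}

The best known separation between deterministic and randomized exploration concerns regret. Babaioff, Sharma and Slivkins \cite{BSS09} and Devanur and Kakade \cite{DK09} proved $\Omega(T^{2/3})$ lower bounds for deterministic truthful pay-per-click auctions, and Babaioff, Kleinberg and Slivkins \cite{BKS10} reduced the welfare regret by randomizing. Those lower bounds arise because payments cannot depend on unobserved clicks. Clicks play no part in ours. The deterministic mechanisms of \cite{BSS09,DK09} explore by round robin at fixed times; the one in \cite{DK09} allows changing bids, and \cite{GLRT14} treats several slots. Their losses are measured additively, in units of the largest possible value. In the relative measure of \cite{SRBR07}, fixed exploration times cost $\Omega(\min\{\epsilon H,1\})$ (Lemma \ref{base}).

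Fallah, Jordan and Ulichney \cite{FJU24} design repeated auctions with minimum allocations when the value distributions are known. We assume no distribution. Devanur, Sivan and Syrgkanis \cite{DSS15} rule out any finite deterministic truthful approximation for unit-demand bidders with online supply. Our bidders are additive over time, so the whole difficulty comes from exploration. Jeunen, Koepke and Wang \cite{JKW26} measure the cost of randomized exploration on production data.

We use several familiar tools. Lemma \ref{sep} applies Myerson's envelope argument \cite{Mye81}; Aleksandrov and Walsh \cite{AW20} prove a related memorylessness property for online fair division without money. Computing a bidder's offer from the other bids is the usual way to obtain truthfulness, and coordinating such offers deterministically is the theme of Aggarwal et al.\ \cite{AFG05}. Our thresholds are adjusted by doubling and halving. To our knowledge the bounds below are new.

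In this summary every ad must be shown in an $\epsilon$ fraction of $T$ impressions, and values lie in $[1,H]$. Constants depend on $N$ and the position effects, and $\epsilon T\ge\log_2H$ unless stated otherwise.

\begin{enumerate}
\item Section \ref{mech} gives the model and two deterministic mechanisms, {\bf Exp-Offset} and {\bf Exp-Reserve}. They use laddered rather than GSP prices and may leave slots empty. Section \ref{inc} shows that they are truthful, even against deviations that span many impressions.

\item Section \ref{rev} shows that {\bf Exp-Offset} has cost of uncertainty $O(\epsilon)$, given at least four slots and a mild condition on the position effects. This order is optimal, also among randomized mechanisms.

\item Section \ref{eff} contains the main result. With at least two slots, the optimal deterministic loss in efficiency is $\Theta(\min\{\epsilon H,\sqrt\epsilon\})$. We also find the optimal order for every number of equally likely random seeds.

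\item Section \ref{var} gives tight bounds for short phases with large $H$, and for a single slot.
\end{enumerate}

\section{Exploration mechanisms with changing bids}
\label{mech}

{\bf Notation:} There are $N>K$ bidders. The position effects are $\gamma_1>\dots>\gamma_K>0$, with $\gamma_r=0$ for $r>K$. Put $g_r=\gamma_r-\gamma_{r+1}$ and $\Gamma=\sum_r\gamma_r$. A {\it phase} has $T$ steps, one per impression. Quality scores are fixed during the phase, and we evaluate all mechanisms by taking each score to be the expected relevance of the ad. We absorb the scores into values and bids. Thus bidder $j$ gains $\gamma_rv_{j,t}$ from slot $r$ at step $t$. All values and bids lie in $[1,H]$, where $H\ge2$, and are otherwise arbitrary.

We write $v_{(r),t}$ for the $r$th highest value at step $t$, and omit $t$ when it is clear. Ties are always broken by index. Logarithms have base 2. Constants in $O,\Omega,\Theta$ depend only on $N$ and $(\gamma_r)$.

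\medskip\noindent
{\bf Mechanisms:} A {\it $k$-seed mechanism} draws a seed uniformly from a set of at most $k$ elements. It is {\it deterministic} if $k=1$. At step $t$ it assigns the slots, at most one per bidder, as a measurable function of the seed and the bids in steps $1,\dots,t$. Like {\bf Exp-GSP}, it does not consult the clicks of the current phase. Let $x_{j,t}$ be the expected position effect that $j$ receives at step $t$. Her expected total payment $P_j$ may depend on all bids of the phase.

Fix an integer $m$ with $1\le m\le T/N$, and let $\epsilon=m/T$. A mechanism is {\it admissible} if it has the following two properties.
\begin{itemize}
\item {\bf Exploration:} Whatever the bids, every bidder is shown in at least $m$ steps, in expectation over the seed.
\item {\bf Truthfulness:} Whatever the bid sequences of the others, bidder $j$ maximizes $\sum_tv_{j,t}x_{j,t}-P_j$ by reporting her true sequence, and this maximum is nonnegative.
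\end{itemize}
The mechanisms we construct have both properties for each seed separately.

The benchmark is the minimum symmetric equilibrium of GSP in every step. In such a {\it plain step}, the bidder of rank $r$ receives slot $r$ (nothing if $r>K$) and pays
\[
\pi_r=\sum_{a=r}^K g_av_{(a+1)} .
\]

\begin{defn}
Let $E_0=\sum_t\sum_r\gamma_rv_{(r),t}$ and $R_0=\sum_t\sum_r\pi_{r,t}$. Let $E=\sum_t\sum_jv_{j,t}x_{j,t}$ and $R=\sum_jP_j$ under truthful bidding. The {\bf cost of uncertainty} $\rho$ and the {\bf loss in efficiency} $\sigma$ are
\[
\rho=\sup\frac{R_0-R}{R_0},\qquad \sigma=\sup\frac{E_0-E}{E_0},
\]
where the suprema are over all value sequences.
\end{defn}

\noindent
{\bf Alarms:} Our mechanisms recognize cheap steps as follows. Let
\[
Q=2m+\lceil\log H\rceil,\qquad \ell=\lfloor T/(NQ)\rfloor,
\]
and suppose $\ell\ge1$. Consider a sequence $u_t\in[1,H]$ made of $Q$ {\it rounds} of $\ell$ steps each. Let $\bar u_t$ be $u_t$ rounded up to a power of two, and let $\mu_n$ be the least $\bar u_t$ in round $n$. Define the levels
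\[
\lambda_1=1,\qquad \lambda_{n+1}=\max\{\lambda_n/2,\;2\mu_n\}.
\]
The sequence {\it rings} at step $t$ of round $n$ if $\bar u_t\le\lambda_n$ and $\bar u_t<\bar u_s$ for every earlier step $s$ of that round. This can be decided online.

\begin{lm}
\label{alarm}
(a) Every sequence rings at least $m$ times.\\
(b) The sum of $u_t$ over the ringing steps is at most $\frac{24}{\ell}\sum_tu_t$.\\
(c) Suppose $u_s\le u'_s$ for all $s<t$, and $u_t=u'_t$. If $u$ rings at $t$, then so does $u'$.
\end{lm}

All proofs are in the Appendix.

\medskip\noindent
{\bf Guests and regulars:} Cut the phase into $N$ segments of $Q\ell$ steps, and let any remaining steps be plain. In segment $i$, bidder $i$ is the {\it guest}, who is to be explored. The other bidders are {\it regulars}, and their current bids are $w_1\ge\dots\ge w_{N-1}$. The word {\it rank} refers to all $N$ bidders unless we say otherwise.

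Fix a {\it depth} $d$ with $1\le d<K$. For a set $S$ of at most $d$ regulars, let
\[
u^S_t=\text{the $(d+1-|S|)$th highest bid at step $t$ among the regulars outside $S$.}
\]
We say that $S$ rings when the sequence $u^S$ of the current segment rings. This event does not depend on any bid, past or present, of the guest or of a member of $S$. We write $u^j$ for $u^{\{j\}}$. The next lemma says that the relevant alarms ring together, although they see different bids.

\begin{lm}
\label{sync}
At every step $w_{d+1}\le u^S\le w_{d+1-|S|}$. If $S\subseteq S'$, the set $S$ rings at step $t$, and $S'$ is contained in the top $d$ regulars at that step, then $S'$ rings at $t$ and $u^{S'}_t=w_{d+1}$.
\end{lm}

In both mechanisms some regulars are {\it dropped} and receive nothing. Every other regular receives the slot of her rank; nobody moves up to fill a gap. The guest also receives the slot of her rank, unless the empty set $\emptyset$ rings.

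\medskip\noindent
{\bf The Exp-Offset mechanism} (depth $d\ge3$):
\begin{itemize}
\item {\bf Making room:} If $\{j\}$ rings, then $j$ is dropped unless she is among the top $d-1$ regulars.
\item {\bf Offsetting:} If a pair containing $j$ rings, then $j$ is dropped unless her rank is at most $d$.
\item {\bf Exploring:} If $\emptyset$ rings, a guest of rank $r$ receives slot $\min\{r,d\}$.
\end{itemize}

\noindent
{\bf The Exp-Reserve mechanism} (depth $d\in\{1,2\}$, parameter $0<\delta\le1$):
\begin{itemize}
\item {\bf Standing reserve:} A regular $j$ is dropped if her bid is at most $\delta u^j$.
\item {\bf Alarm reserve:} If $\{j\}$ rings, then $j$ is dropped if her bid is at most $u^j/\delta$.
\item {\bf Exploring:} If $\emptyset$ rings, let the highest dropped regular be the $r^*$th regular. A guest of rank $r$ receives slot $\min\{r,r^*\}$.
\end{itemize}

\noindent
{\bf Payments:} Let $x(y)$ be the position effect that a bidder would receive in the current step by bidding $y$, with all other current and past bids fixed. If she bids $b$, she pays for this step
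\begin{equation}
\label{pay}
b\,x(b)-\int_1^b x(y)\,dy .
\end{equation}
In a plain step this equals $\pi_r$, because $x$ rises by $g_a$ at the $a$th highest competing bid.

\section{Incentive properties}
\label{inc}

An admissible mechanism may use the history of bids. However, a bidder's own history has essentially no effect on what she receives.

\begin{lm}
\label{sep}
Fix a truthful mechanism, a bidder $j$, and the bid sequences of all other bidders. Let $x_t(\mathbf b,y)$ be the value of $x_{j,t}$ when her earlier bids are $\mathbf b$ and her current bid is $y$.\\
(a) If $y<y'$, then $x_t(\mathbf b,y)\le x_t(\mathbf b',y')$ for all histories $\mathbf b,\mathbf b'$.\\
(b) Her total payment is at most the sum over all steps of the amounts (\ref{pay}).
\end{lm}

Part (a) is the source of our main lower bound. Suppose a bidder prevents exploration by bidding high. Later she must be treated as though she might have allowed it, and conversely. This is why the alarms that govern a bidder ignore her bids.

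\begin{theo}
\label{valid}
For $\ell\ge1$ and $d<K$, {\bf Exp-Offset} and {\bf Exp-Reserve} are well defined, deterministic and admissible.
\end{theo}

\section{Revenue comparison and the cost of uncertainty}
\label{rev}

We begin with elementary bounds. {\bf Round-Robin} sets aside $m$ fixed steps for each bidder and shows her alone, in the top slot, in those steps. All other steps are plain, and payments follow (\ref{pay}). Call a deterministic mechanism {\it memoryless} if its assignment depends only on $t$ and the current bids. This holds for {\bf Round-Robin}, and for any fixed rotation of the current ranks.

\begin{lm}
\label{base}
(a) Every admissible mechanism has $\rho,\sigma\ge\gamma_K\epsilon/(2\Gamma)$.\\
(b) Every memoryless admissible mechanism has $\rho,\sigma\ge\gamma_K\min\{\epsilon H,1\}/(4\Gamma)$.\\
(c) {\bf Round-Robin} is admissible and has $\rho,\sigma\le\min\{N\epsilon H,1\}$.
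\end{lm}

With memory, the factor $H$ can be removed from the revenue loss.

\begin{theo}
\label{offset}
Suppose $\gamma_d\le d\,\gamma_{d+1}$ for some $d$ with $3\le d<K$. If $\ell\ge1$, then {\bf Exp-Offset} with depth $d$ has
\[
\rho\le\frac{12\,\Gamma N^2}{g_1\,\ell}.
\]
Consequently, if $m\ge\log H$, the least cost of uncertainty of an admissible $k$-seed mechanism is $\Theta(\epsilon)$ for every $k\ge1$.
\end{theo}

The condition holds, for example, when $\gamma_4\ge\gamma_3/3$. It is needed at steps where the guest and the $d$th regular both bid very high. The alarm that drops this regular sees neither bid, so a large payment may be lost. At exactly these steps the pair alarms raise the prices of the top $d-1$ regulars. The condition ensures that the increase covers the large part of the loss.

The dropped bidder may still have a very high value, so this argument says nothing about efficiency. The next section shows that no deterministic mechanism can do as well there when $H$ is large.

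\section{Efficiency comparison}
\label{eff}

\begin{theo}
\label{reserve}
Let $\ell\ge N$, $\delta=\sqrt{N/\ell}$, $d\in\{1,2\}$ and $K>d$. Then {\bf Exp-Reserve} has
\[
\sigma\le 25\,\frac{\Gamma}{\gamma_1}\sqrt{\frac N\ell},
\qquad\text{and, if $d=2$,}\qquad
\rho\le 50\,\frac{\Gamma}{g_1}\sqrt{\frac N\ell}.
\]
\end{theo}

The standing reserve is cheap but always in force, and it costs $O(\delta)$. The alarm reserve is expensive but rare, and it costs $O(1/(\delta\ell))$. Balancing them produces the square root. The next theorem shows that every mechanism faces the same balance.

\begin{theo}
\label{lower}
If $\epsilon k\le4/9$, then every admissible $k$-seed mechanism has
\[
\sigma\ge\frac{\gamma_K}{16K^3\Gamma}\,\min\left\{\frac34\,\epsilon H,\;\sqrt{\frac\epsilon k}\right\}.
\]
\end{theo}

Here is the idea for $k=1$. We let $K$ incumbents bid either about $1$ or about $h$. Whenever the mechanism is about to explore, we raise the bid of an incumbent whom it would demote, until it either gives up or demotes a high bidder. In the second case it loses about $h$. If it gives up, the last bidder raised would have been demoted at her low bid. By Lemma \ref{sep}, she is also demoted on a sequence where she stays low at all such steps. There the mechanism loses about $1$ in a step worth at most about $h$. Altogether the relative loss is at least of order $\min\{\epsilon h,1/h\}$.

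\begin{co}
\label{main}
Let $K\ge2$ and $m\ge\log H$. The least loss in efficiency of an admissible $k$-seed mechanism is
\[
\Theta\!\left(\epsilon+\min\left\{\epsilon H,\sqrt{\epsilon/k}\right\}\right).
\]
For deterministic mechanisms it is $\Theta(\min\{\epsilon H,\sqrt\epsilon\})$.
\end{co}

Thus a fixed schedule has the optimal deterministic order while $H\le\epsilon^{-1/2}$, and a wider range of values does no further harm. When $H\ge\epsilon^{-1/2}$, the optimal loss with $b\le\log(1/\epsilon)$ random bits is $\Theta(2^{-b/2}\sqrt\epsilon)$. Reaching $O(\epsilon)$ takes $\log(1/\epsilon)-O(1)$ bits.

The square root needs determinism, truthfulness and online decisions together. Corollary \ref{main} shows this for determinism. Without truthfulness, one can show the guest alone whenever the sequence $v_{(1),t}$ rings, and Lemma \ref{alarm} gives a loss of $O(\epsilon)$. If all bids arrive in advance, the VCG mechanism over the schedules that show every ad $m$ times is truthful. It loses at most $N\epsilon$, since one such schedule explores in the $Nm$ least valuable steps.

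\section{Variations: short phases and a single slot}
\label{var}

In {\bf Exp-GSP} a left-out ad appears only a few times in each phase, so small $m$ is also of interest. For small $m$ the bound of Theorem \ref{reserve} is dominated by the term $\log H$ in $Q$. This term is necessary.

\begin{theo}
\label{short}
Let $K\ge2$ and $H\ge\max\{T^2,2^{12}\}$. For every $1\le m\le T/N$, the least loss in efficiency of a deterministic admissible mechanism is
\[
\Theta\!\left(\min\left\{1,\sqrt{\frac{m+\log H}{T}}\right\}\right).
\]
\end{theo}

{\bf Exp-Reserve} needs a second slot, so that it can drop the runner-up when the leader bids too high. With one slot there is no such choice, and neither loss can be improved by using the history of bids.

\begin{theo}
\label{one}
Let $K=1$. For every $1\le m\le T/N$, the least $\rho$ and the least $\sigma$ of an admissible $k$-seed mechanism are both $\Theta(\epsilon+\min\{\epsilon H,1/k\})$.
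\end{theo}

\section{Concluding remarks}

When bids change over a wide range, determinism raises the efficiency cost of truthful exploration in a long phase from $\epsilon$ to $\sqrt\epsilon$, provided there are at least two slots. Under the condition of Theorem \ref{offset}, it does not change the order of the revenue cost.

Three questions remain. First, our upper bounds grow polynomially with $N$, and we have not determined the optimal dependence on $N$ or $(\gamma_r)$. Second, the optimal deterministic cost of uncertainty is open when $K\ge2$ and Theorem \ref{offset} does not apply. For $m\ge\log H$ it is $\Omega(\epsilon)$ and $O(\epsilon H)$, and it is $O(\sqrt\epsilon)$ if $K\ge3$. Third, our two optimal rates come from different mechanisms. We do not know whether one deterministic mechanism can have both $\rho=O(\epsilon)$ and $\sigma=O(\sqrt\epsilon)$.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{alarm}:}
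(a) The sequence rings in round $n$ exactly when $\mu_n\le\lambda_n$. Both numbers are powers of two. So in a silent round $\mu_n\ge2\lambda_n$, and hence $\lambda_{n+1}\ge4\lambda_n$. In every round $\lambda_{n+1}\ge\lambda_n/2$, and all levels are below $4H$. If the sequence rings in $A$ rounds, it follows that $2(Q-A)-A\le2+\log H$. Therefore $3A\ge4m+\log H-2\ge3m$.

(b) At the ringing steps of round $n$, the numbers $\bar u_t$ are distinct powers of two not exceeding $\lambda_n$. They sum to at most $2\lambda_n$. Summing $\lambda_{n+1}\le\lambda_n/2+2\mu_n$ gives
\[
\sum_{n\le Q}\lambda_n\le2+4\sum_{n\le Q}\mu_n\le6\sum_{n\le Q}\mu_n .
\]
Finally, $\mu_n$ is at most twice the average of $u_t$ over round $n$.

(c) By induction on the rounds, the current level of $u'$ is at least that of $u$. Also $\bar u'_s\ge\bar u_s>\bar u_t=\bar u'_t$ for each earlier step $s$ of the round. \qed

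\noindent{\bf Proof of Lemma \ref{sync}:}
The $r$th highest element of a list is at most the $(r-1)$th highest after any one element is deleted. So $S\subseteq S'$ implies $u^S\le u^{S'}$ at every step, and $u^\emptyset=w_{d+1}$. Deleting elements cannot increase an order statistic of fixed index, so $u^S\le w_{d+1-|S|}$. If $S'$ lies within the top $d$ regulars at step $t$, then $u^S_t=u^{S'}_t=w_{d+1}$, and Lemma \ref{alarm}(c) applies. \qed

\noindent{\bf Proof of Lemma \ref{sep}:}
Let $U(v)$ be the utility of $j$ when her value sequence is $v$ and she reports it. Let $x(v)$ be her vector of position effects. Truthfulness says that
\[
U(v')\ge U(v)+x(v)\cdot(v'-v)\qquad\text{for all }v,v'.
\]
So $U$ is convex in coordinate $t$, with subgradient $x_t$. Since $x_t$ does not depend on her later bids $\mathbf f$,
\[
U(\mathbf b,y,\mathbf f)-U(\mathbf b,1,\mathbf f)=\int_1^yx_t(\mathbf b,z)\,dz .
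\]
Lower the coordinates of $v$ to $1$ in the order $1,2,\dots,T$. This gives
\[
U(v)=U(1,\dots,1)+\sum_tU_t(v_t),\qquad\text{where } U_t(y)=\int_1^yx_t((1,\dots,1),z)\,dz .
\]
Consequently $x_t(\mathbf b,y)$ is a subgradient of $U_t$ at $y$ for {\it every} history $\mathbf b$. For $y<y'$ we obtain
\[
x_t(\mathbf b,y)\le\frac{U_t(y')-U_t(y)}{y'-y}\le x_t(\mathbf b',y'),
\]
which is (a). We also obtain $U_t(y)=\int_1^yx_t(\mathbf b,z)\,dz$ for every $\mathbf b$. Now (b) follows from $P_j=v\cdot x(v)-U(v)$ and $U(1,\dots,1)\ge0$. \qed

\noindent{\bf Proof of Theorem \ref{valid}:}
Suppose $\emptyset$ rings. By Lemma \ref{sync}, $\{j\}$ rings and $u^j=w_{d+1}$ for each of the top $d$ regulars $j$.

In {\bf Exp-Offset} the $d$th regular is then dropped; put $r^*=d$. In {\bf Exp-Reserve}, either one of the top $d$ regulars is dropped, or $w_d>w_{d+1}/\delta$. In the second case the $(d+1)$th regular $j$ has $u^j=w_d$, and the standing reserve drops her. So $r^*$ exists and $r^*\le d+1\le K$.

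If the guest has rank greater than $r^*$, then the $r^*$th regular has rank $r^*$, and her slot is vacant. Otherwise the guest keeps her own slot. So the assignment is feasible, and the guest is shown whenever $\emptyset$ rings. By Lemma \ref{alarm}(a) this happens at least $m$ times in her segment.

The allocation of a regular depends only on the current bids and on alarms that ignore her bids. It is nondecreasing in her current bid. The same is true of the guest, because neither $r^*$ nor the ringing of $\emptyset$ depends on her bids. Hence a bid affects its owner's allocation and payment only in its own step. In that step a monotone allocation with payment (\ref{pay}) makes the true bid optimal and gives nonnegative utility \cite{Mye81}. \qed

\noindent{\bf Proof of Lemma \ref{base}:}
Fix a set $A$ of steps. Let bidders $1,\dots,K$ have value $H$ in those steps, and let all other values be $1$. For (a), take $A$ to be all steps. For (b), take $m$ steps in which bidder $K+1$ is shown at this bid vector; they exist by the exploration property. In both cases she is shown at least $m$ times within $A$, in expectation. Hence
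\[
E_0-E\ge\gamma_Km(H-1),\qquad E_0=B:=\Gamma\,(T-|A|+H|A|).
\]
Now raise her value to $H$ in the steps of $A$. Then $R_0=E_0=B$. By reporting $1$ throughout, she obtains utility at least $\gamma_Km(H-1)$, so her truthful utility is at least this much. All utilities are nonnegative, so $R\le B-\gamma_Km(H-1)$. Both (a) and (b) follow from $H-1\ge H/2$.

For (c), each step is truthful on its own. Each of the $Nm$ special steps loses at most $\Gamma H$, while $E_0,R_0\ge\Gamma T$ and $E,R\ge0$. \qed

\noindent{\bf Proof of Theorem \ref{offset}:}
Payments are nonnegative. A regular of rank $r$ who is not dropped pays at least $\pi_r$. Indeed, in (\ref{pay}) she has her plain allocation at her own bid, and at most her plain allocation at lower bids. If no set of size at most two rings, every bidder faces the plain allocation rule and nothing is lost. We claim that any other step loses at most $\Gamma w_{d+1}$ in revenue.

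Since $v_{(d+2)}\le w_{d+1}$, we have
\begin{equation}
\label{low}
\pi_r\le\gamma_rw_{d+1}\qquad\text{for }r>d.
\end{equation}
Let $j^*$ be the $d$th regular. A bidder of rank $r\le d$ can pay less than $\pi_r$ in only two cases.
\begin{itemize}
\item The guest has rank greater than $d$, and $j^*$ is dropped because $\{j^*\}$ rings. The shortfall is $\pi_d$.
\item The guest has rank $r\le d$, and $\emptyset$ rings. She pays at least $\sum_{a=r}^{d-1}g_av_{(a+1)}=\pi_r-\pi_d$, so the shortfall is at most $\pi_d$.
\end{itemize}
The cases are mutually exclusive, and by Lemma \ref{sync} the set $\{j^*\}$ rings in both.

Suppose one of them occurs, and let $j$ be any of the top $d-1$ regulars. Her rank $r$ is at most $d$, so she is not dropped. By Lemma \ref{sync} the pair $\{j,j^*\}$ rings, so she would receive nothing at any bid below $v_{(d+1)}$. By (\ref{pay}) she pays at least
\[
\sum_{a=r}^{d-1}g_av_{(a+1)}+\gamma_dv_{(d+1)}=\pi_r+\gamma_{d+1}v_{(d+1)}-\pi_{d+1}.
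\]
As $\pi_d=g_dv_{(d+1)}+\pi_{d+1}$, the total payment of the top $d$ bidders, minus their plain total, is at least
\[
(d-1)\left(\gamma_{d+1}v_{(d+1)}-\pi_{d+1}\right)-\pi_d
=(d\gamma_{d+1}-\gamma_d)\,v_{(d+1)}-d\,\pi_{d+1}\ \ge\ -d\,\pi_{d+1}.
\]
Whether or not one of the two cases occurs, (\ref{low}) now bounds the loss in the step by $(d\gamma_{d+1}+\sum_{r>d}\gamma_r)w_{d+1}\le\Gamma w_{d+1}$. This proves the claim.

Charge the step to a ringing set $S$ with $|S|\le2$. By Lemma \ref{sync} and $d\ge3$, we have $w_{d+1}\le u^S\le v_{(2)}$ at every step. A segment has $1+N(N-1)/2\le N^2/2$ such sets. Lemma \ref{alarm}(b) gives
\[
R_0-R\le\Gamma\cdot\frac{N^2}2\cdot\frac{24}\ell\sum_tv_{(2),t},
\]
and $R_0\ge g_1\sum_tv_{(2),t}$. This is the stated bound.

If $m\ge\log H$, then $Q\le3m$, so the bound is $O(\epsilon)$ when $\ell\ge1$. When $\ell=0$ we have $\epsilon>1/(3N)$, and {\bf Round-Robin} suffices. Lemma \ref{base}(a) is the matching lower bound. \qed

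\noindent{\bf Proof of Theorem \ref{reserve}:}
Let $D_t$ be the sum of $\gamma_rw_r$ over those $r$ for which the $r$th regular is dropped at step $t$. The $r$th regular has rank at least $r$, and no other bidder receives less than in a plain step. So the step loses at most $D_t$ in efficiency.

The plain payments of the dropped regulars total at most $D_t$. As in the previous proof, the other regulars pay at least their plain amounts. The guest's payment falls only if $\emptyset$ rings, and then by at most $\sum_{a\ge r^*}g_aw_a\le\gamma_{r^*}w_{r^*}\le D_t$. So the step loses at most $2D_t$ in revenue.

Let $V=\sum_tv_{(d),t}$, and recall that $u^j\le w_d\le v_{(d)}$. The standing reserve contributes at most $\delta\Gamma V$ to $\sum_tD_t$. Each ring of $\{j\}$ contributes at most $\gamma_1u^j_t/\delta$. By Lemma \ref{alarm}(b),
\[
\sum_tD_t\le\left(\delta\Gamma+\frac{24\gamma_1N}{\delta\ell}\right)V\le25\,\Gamma\sqrt{N/\ell}\;V .
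\]
Finally $E_0\ge\gamma_1V$, and $R_0\ge g_1V$ when $d=2$. \qed

\noindent{\bf Proof of Theorem \ref{lower}:}

{\it The loss in one step.} Let $X_r$ be the total expected position effect of the $r$ highest bidders, and let $\Gamma_r=\gamma_1+\dots+\gamma_r$. Then $X_r\le\Gamma_r$. With $v_{(N+1)}=0$, the step loses
\[
\sum_{r=1}^N\left(v_{(r)}-v_{(r+1)}\right)(\Gamma_r-X_r)\ \ge\ 0
\]
in efficiency. If the bidder of rank $r$ receives at most $\gamma_r-\Delta$, then $X_r\le\Gamma_r-\Delta$, and the step loses at least
\begin{equation}
\label{gap}
\Delta\left(v_{(r)}-v_{(r+1)}\right).
\end{equation}

{\it A reference sequence.} Fix $h\ge3/2$ and scales $z_t\ge1$ with $\frac43hz_t\le H$. This proof will use $z_t=1$; other scales are needed for Theorem \ref{short}. Call bidders $1,\dots,K$ the incumbents, and put $\alpha_j=1+j/(3K)\le4/3$. At step $t$, incumbent $j$ bids either {\it low}, $z_t\alpha_j$, or {\it high}, $hz_t\alpha_j$. Every high bid exceeds every low bid. All other bidders always bid $1$.

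Suppose the reference bids before step $t$ have been chosen. For a vector $b$ of current bids, let $p(b)$ be the probability that bidder $K+1$ is shown. If $p(b)>0$, then $p(b)\ge1/k$. The incumbents hold ranks $1,\dots,K$ and together receive at most $\Gamma-\gamma_Kp(b)$. So some incumbent, of rank $r$ say, receives at most $\gamma_r-\gamma_Kp(b)/K$. Call such an incumbent {\it short at $b$}.

Start with all incumbents low, and repeat the following. If $p(b)=0$, stop. Otherwise choose a short incumbent. If she is high, stop; if she is low, raise her to high. There are at most $K$ raises. The final vector is the reference vector for step $t$, and we write $p_t$ for its value of $p$. There are three kinds of steps.
\begin{itemize}
\item {\it Quiet:} $p_t=0$ and nobody was raised.
\item {\it Forced:} $p_t>0$. Charge the step to the short high incumbent at whom we stopped.
\item {\it Jammed:} $p_t=0$ after at least one raise. Charge the step to the last incumbent raised.
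\end{itemize}
Suppose step $t$ is charged to $j$. Then $j$ is short at a vector $b^t$ that agrees with the reference vector in every bid except possibly her own. In a forced step she is high in $b^t$, and $p(b^t)=p_t$. In a jammed step she is low in $b^t$, and $p(b^t)\ge1/k$.

{\it Test sequences.} For each incumbent $j$, define a sequence $V^j$ by changing only her bids in the reference sequence, and only at the steps charged to her. At such a step write $b^t_j=c\,\alpha_j$, where $c\in\{z_t,hz_t\}$, and give her the value $c\,(\alpha_j-\frac1{6K})$. She keeps the rank $r$ that she has in $b^t$, and her value exceeds the next one by at least $c/(6K)$.

The other bidders follow the reference sequence throughout, and her new bid is below $b^t_j$. So Lemma \ref{sep}(a) shows that she receives at most $\gamma_r-\gamma_Kp(b^t)/K$, although her history has changed. By (\ref{gap}), this step of $V^j$ loses at least $\gamma_K\,c\,p(b^t)/(6K^2)$. No step has negative loss. Averaging over $j$, some $V^j$ has
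\begin{equation}
\label{loss}
E_0-E\ \ge\ \frac{\gamma_K}{6K^3}\left(h\sum_{t\text{ forced}}z_tp_t+\frac1k\sum_{t\text{ jammed}}z_t\right).
\end{equation}
In every $V^j$, a quiet step contributes at most $\frac43\Gamma z_t$ to $E_0$, and any other step at most $\frac43\Gamma hz_t$.

{\it Choice of parameters.} Take $z_t=1$ and $h=\min\{\frac34H,(\epsilon k)^{-1/2}\}$, which is at least $3/2$. Let $J$ be the number of jammed steps, and let $M=\sum_tp_t$. The exploration property gives $M\ge\epsilon T$, and there are at most $kM$ forced steps. Therefore
\[
\sigma\ \ge\ \frac{\gamma_K}{8K^3\Gamma}\cdot\frac{hM+J/k}{T+hkM+hJ}.
\]
We have $\epsilon h^2k\le1$. Hence $\epsilon h\,(T+hkM)\le2hM$ and $\epsilon h\cdot hJ\le J/k$. The last fraction is thus at least $\epsilon h/2$, as required. \qed

\noindent{\bf Proof of Corollary \ref{main}:}
If $\epsilon k\le4/9$, the lower bound follows from Theorem \ref{lower} and Lemma \ref{base}(a). Otherwise $\sqrt{\epsilon/k}\le\frac32\epsilon$, and Lemma \ref{base}(a) suffices.

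{\bf Round-Robin} gives the upper bound $O(\epsilon H)$, so it remains to achieve $O(\epsilon+\sqrt{\epsilon/k})$. We may assume $\epsilon\le1/(3N^2)$, since otherwise the bound $\sigma\le1$ is enough. Let $k'=\min\{k,\lfloor1/(3N^2\epsilon)\rfloor\}$, and form $k'$ disjoint blocks of $\lfloor T/k'\rfloor\ge3N^2m$ steps. Choose one block uniformly, run {\bf Exp-Reserve} on it with depth $1$ and the same $m$, and let all other steps be plain. This is admissible for every seed.

As $Q\le3m$, the round length within the block satisfies $\ell\ge N$ and $\ell=\Omega(1/(\epsilon k'))$. By Theorem \ref{reserve} the chosen block loses an $O(\sqrt{\epsilon k'})$ fraction of its own benchmark. Each block is chosen with probability $1/k'$, so $\sigma=O(\sqrt{\epsilon/k'})=O(\epsilon+\sqrt{\epsilon/k})$. \qed

\noindent{\bf Proof of Theorem \ref{short}:}
The upper bound follows from Theorem \ref{reserve} if $\ell\ge N$, and from $\sigma\le1$ otherwise. Since $\epsilon H\ge1$, Theorem \ref{lower} and Lemma \ref{base}(a) give $\sigma=\Omega(\sqrt{m/T})$. It remains to prove $\sigma=\Omega(1/h)$, where $h=\max\{2,\sqrt{8T/\ln H}\}$.

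Use the construction in the proof of Theorem \ref{lower} with $k=1$ and $z_t=Te^{t/h^2}$. The bids are in range, because $T\le H^{1/2}$, $h\le H^{1/4}$, $e^{T/h^2}\le H^{1/8}$ and $\frac43\le H^{1/8}$. As $m\ge1$, there is a first forced step $\tau$. In each test sequence replace all values after step $\tau$ by $1$. This does not affect the assignments up to $\tau$.

Let $Z$ be the sum of $z_t$ over the jammed steps before $\tau$. As in (\ref{loss}), some test sequence loses at least $\frac{\gamma_K}{6K^3}(hz_\tau+Z)$. We have $\sum_{t\le\tau}z_t\le2h^2z_\tau$, and the steps after $\tau$ contribute at most $\Gamma T\le\Gamma z_\tau$ to $E_0$. So
\[
E_0\le\tfrac43\Gamma\left(2h^2z_\tau+hz_\tau+z_\tau+hZ\right)\le4\Gamma h\,(hz_\tau+Z).
\]
Hence $\sigma\ge\gamma_K/(24K^3\Gamma h)$. \qed

\noindent{\bf Proof of Theorem \ref{one}:}
{\bf Round-Robin} gives $O(\epsilon H)$. Running it on a uniformly chosen one of $\min\{k,\lfloor T/(Nm)\rfloor\}$ disjoint blocks of $Nm$ steps gives $O(\epsilon+1/k)$. This proves the upper bounds.

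For the lower bounds, scale $\gamma_1$ to $1$. Bidders $3,\dots,N$ always bid $1$. Let $p_t$ be the probability that bidder 2 is shown at step $t$ when she always bids $1$ and bidder 1 always bids $H$. Then $M=\sum_tp_t\ge\epsilon T$, and the set $A=\{t:p_t>0\}$ has size at most $\min\{T,kM\}$.

Keep bidder 1 at $H$, and give bidder 2 any sequence whose bid at step $t$ exceeds $1$. By Lemma \ref{sep}(a), $x_{2,t}\ge p_t$, and so
\begin{equation}
\label{cap}
x_{1,t}\le1-p_t .
\end{equation}
Now apply Lemma \ref{sep}(a) to bidder 1. It shows that (\ref{cap}) holds after all histories of both bidders, as long as their current bids lie in $(1,H)$.

At each step of $A$, draw $v_1$ and $v_2$ independently and uniformly from $[\frac34H,H]$, independently of all other steps. Let all other values be $1$. By (\ref{gap}) and (\ref{cap}), a step $t\in A$ loses at least $p_t\,\mathbb E(v_1-v_2)^+=p_tH/24$ in expected efficiency.

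For revenue, Lemma \ref{sep}(b) lets us bound the payments step by step using (\ref{pay}). A step outside $A$ yields at most its benchmark of $1$. For a step in $A$, put $\phi_j=2v_j-H\ge1$ for $j=1,2$, and $\phi_j=1$ for $j>2$. For $j=1,2$, discard the part of the integral in (\ref{pay}) below $\frac34H$ and exchange the order of integration. This bounds the expected revenue by $\mathbb E\sum_j\phi_jx_{j,t}$. By (\ref{cap}), that is at most
\[
\mathbb E\max\{\phi_1,\phi_2\}-p_t\,\mathbb E(\phi_1-\phi_2)^+=\frac{5H}6-\frac{p_tH}{12}.
\]
The expected benchmark is $\mathbb E\min\{v_1,v_2\}=5H/6$.

So both expected losses are at least $HM/24$, while both benchmarks are always at most $T+H|A|$. Therefore
\[
\rho,\sigma\ \ge\ \frac{HM}{24\,(T+H\min\{T,kM\})}\ \ge\ \frac1{48}\max\left\{\epsilon,\ \min\{\epsilon H,1/k\}\right\}.
\]
\qed

\begin{thebibliography}{99}

\bibitem{AFG05} G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica, M. Sudan, Derandomization of Auctions, STOC 2005.
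\bibitem{AGM06} G. Aggarwal, A. Goel, R. Motwani, Truthful Auctions for Pricing Search Keywords, EC 2006.
\bibitem{AW20} M. Aleksandrov, T. Walsh, Strategy-proofness, Envy-freeness and Pareto Efficiency in Online Fair Division with Additive Utilities, arXiv:2006.15900.
\bibitem{BKS10} M. Babaioff, R. Kleinberg, A. Slivkins, Truthful Mechanisms with Implicit Payment Computation, EC 2010, arXiv:1004.3630.
\bibitem{BSS09} M. Babaioff, Y. Sharma, A. Slivkins, Characterizing Truthful Multi-Armed Bandit Mechanisms, EC 2009, arXiv:0812.2291.
\bibitem{DK09} N. Devanur, S. Kakade, The Price of Truthfulness for Pay-Per-Click Auctions, EC 2009.
\bibitem{DSS15} N. Devanur, B. Sivan, V. Syrgkanis, Truthful Multi-Parameter Auctions with Online Supply: an Impossible Combination, arXiv:1511.03699.
\bibitem{EOS07} B. Edelman, M. Ostrovsky, M. Schwarz, Internet Advertising and the Generalized Second-Price Auction: Selling Billions of Dollars Worth of Keywords, American Economic Review 97(1), 2007.
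\bibitem{FJU24} A. Fallah, M. I. Jordan, A. Ulichney, Fair Allocation in Dynamic Mechanism Design, arXiv:2406.00147.
\bibitem{GLRT14} N. Gatti, A. Lazaric, M. Rocco, F. Trov\`o, Truthful Learning Mechanisms for Multi-Slot Sponsored Search Auctions with Externalities, arXiv:1405.2484.
\bibitem{JKW26} O. Jeunen, E. Koepke, B. Wang, Stochastic Generalised Second-Price Auctions, arXiv:2612.26479.
\bibitem{Mye81} R. Myerson, Optimal Auction Design, Mathematics of Operations Research 6(1), 1981.
\bibitem{SRBR07} S. K. Singh, V. P. Roychowdhury, M. Bradonji\'c, B. A. Rezaei, Exploration via Design and the Cost of Uncertainty in Keyword Auctions, arXiv:0707.1053.
\bibitem{Var07} H. Varian, Position Auctions, International Journal of Industrial Organization 25(6), 2007.
\bibitem{WVLL07} J. Wortman, Y. Vorobeychik, L. Li, J. Langford, Maintaining Equilibria During Exploration in Sponsored Search Auctions, WINE 2007.

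\end{thebibliography}
\end{document}
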